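# WHAT DENSITY-MATCHING IDENTIFIES: BOND PRICE BOUNDS FOR TIME-REVERSIBLE INTEREST RATE MODELS

Claude

*Autonomous unpublished manuscript*

Density-matching turns the marginal density and the speed of mean reversion of the spot rate into a one-factor diffusion, and hence into bond prices. We ask what these two inputs imply when the spot rate need not be such a diffusion. We allow any stationary, time-reversible Markov model, with jumps and unobserved factors, in which a nonnegative spot rate has a given regular density with finite variance and given exponential autocorrelations. Prices carry no risk premium and are averaged over the initial state. At every maturity, the highest price of a discount bond or a floor is attained by one explicit mixture of two-state chains. The lowest price of a perpetuity, and the highest long yield, are attained by the density-matching diffusion. This gives the exact range of prices of every completely monotone coupon stream. Density-matching need not give the lowest price of a single discount bond, and both price bounds can fail without reversibility.

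KEYWORDS: Density-matching, partial identification, time-reversibility, model risk, rearrangement inequalities, term structure of interest rates.

## 1. INTRODUCTION

TWO FEATURES OF THE SPOT INTEREST RATE are comparatively easy to measure: its marginal density $\pi$, and the speed $\beta$ at which it reverts to its mean $\alpha$. Aït-Sahalia (1996) observed that they determine a one-factor diffusion with linear drift,

$$(1.1)\qquad dr_t=\mu(r_t)\,dt+\sigma(r_t)\,dW_t,\qquad \mu(x)=\beta(\alpha-x),\qquad \sigma^2(x)=\frac{2\beta g(x)}{\pi(x)},$$

where $g(x)\equiv\int_0^x(\alpha-y)\pi(y)\,dy$. He then priced derivative securities in this *density-matching* model.

The procedure leaves the volatility function free, but it maintains that there is one factor and that paths are continuous. Its inputs cannot check either hypothesis. Processes with jumps, with volatility regimes, or with several factors can all have the same $\pi$ and the same autocorrelations. Which bond prices are consistent with the inputs, and where among them do the density-matched prices lie?

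We study this question for Markov models that are time-reversible. Every stationary scalar diffusion has this property (see Hansen and Scheinkman (1995)), so we keep one implication of (1.1) and discard the rest. Except in Section 5.2, prices are expected discounted payoffs with no risk premium, averaged over the stationary distribution of the state.

Two models turn out to be extreme. The first pairs each low rate with a high rate and jumps back and forth within the pair. It maximizes the prices of all discount bonds and floors simultaneously, and its bond prices have a closed form. This is our main result. The second is (1.1) itself. It minimizes the price of a perpetuity with exponentially decaying coupons, and no other law of the spot rate does so. Omitted jumps or factors therefore bias density-matched perpetuity prices in a known direction, by an amount that can be bounded from $\pi$ and $\beta$.

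Several earlier results are related. Bibby, Skovgaard, and Sørensen (2005) construct processes with prescribed marginals and autocorrelations. Gyöngy (1986) shows how a diffusion can mimic the marginals of an Itô process. Such a diffusion need not give extreme prices for path-dependent claims, as Beiglböck, Friz, and Sturm (2011) show for options on variance. For reversible diffusions, projection onto a coordinate is known to raise eigenvalues (Zhang, Hartmann, and Schütte (2016), Nüske et al. (2021)). Our lower bound uses the same variational principle, and extends it to jumps through the exchangeable-pair identity of Goldstein and Reinert (1997).

The closest antecedents of the upper bound are Pinelis (2009) and León and Perron (2004). Our pairing of rates is Pinelis's two-point disintegration of a distribution, for which he proves static optimality properties. León and Perron bound exponential moments of sums along a reversible chain by means of a two-state chain, given the mean, the range, and a spectral gap. We assume exponential autocorrelations in place of a spectral gap, use the whole marginal distribution, and obtain the exact maximum at each finite horizon.

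Section 2 describes the class of models. Section 3 gives the highest prices and Section 4 the lowest. Section 5 examines reversibility and the market price of risk, and Section 6 sums up. Regularity conditions are collected in Appendix 1, facts about the pricing operator in Appendix 2, and proofs in Appendix 3.

## 2. MODELS THAT MATCH THE DENSITY

### 2.1. The Class of Models

Fix $\beta>0$ and a density $\pi$ that satisfies Assumption A1. In particular, $\pi$ is positive and continuous on an interval $D=(\underline r,\bar r)\subseteq(0,\infty)$ and has finite variance. Write $m_k$ for its central moments.

A model is a stationary Markov process $X$, on a general state space, with a spot rate $r_t=r(X_t)$ that has density $\pi$. Let $\mathcal M$ be the class of models that are time-reversible and satisfy

$$(2.1)\qquad \operatorname{corr}(r_0,r_\Delta)=e^{-\beta\Delta},\qquad \operatorname{corr}(r_0,r_{2\Delta})=e^{-2\beta\Delta}$$

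at some sampling interval $\Delta>0$ (Assumptions A2–A4). The class contains (1.1). It also contains any sum of independent reversible factors, each with autocorrelation $e^{-\beta t}$, whose density is $\pi$.

LEMMA 1: *Every model in $\mathcal M$ satisfies, for all $t>0$ and $x\in D$,*

$$(2.2)\qquad E[r_t\mid X_0]=\alpha+e^{-\beta t}(r_0-\alpha),$$

$$(2.3)\qquad E[(r_t-r_0)\,1\{r_0\le x<r_t\}]=(1-e^{-\beta t})\,g(x).$$

Equation (2.3) says that all these models carry the same flow across each level $x$. They differ in how the flow is routed.

We study the average price of a discount bond, the average price of a perpetuity with coupon rate $e^{-qT}$, and the long yield:

$$B(T)\equiv E\Big[e^{-\int_0^Tr_t\,dt}\Big],\qquad C(q)\equiv\int_0^\infty e^{-qT}B(T)\,dT,\qquad Y\equiv-\lim_{T\to\infty}\frac{\ln B(T)}{T}.$$

Their values under (1.1) are $B_0$, $C_0$, and $Y_0$. These expectations are prices if the market price of risk is zero, or if $\pi$ and $\beta$ describe the risk-neutral dynamics.

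### 2.2. The Switching Model

The function $g$ rises from zero to $g(\alpha)$ and then falls back to zero. Each $x\neq\alpha$ in $D$ therefore has one partner $x^*$ on the other side of $\alpha$ with $g(x^*)=g(x)$. Set $\alpha^*=\alpha$.

Index the pairs by $\theta(x)\equiv1-g(x)/g(\alpha)\in[0,1)$, and write $x_-(\theta)\le x_+(\theta)$ for the pair with index $\theta$. The intervals $I_\theta\equiv[x_-(\theta),x_+(\theta)]$ increase from $\{\alpha\}$ to $D$. A change of variable gives, for integrable $\varphi$,

$$(2.4)\qquad \int\varphi\,\pi\,dx=g(\alpha)\int_0^1\Big\{\frac{\varphi(x_-)}{\alpha-x_-}+\frac{\varphi(x_+)}{x_+-\alpha}\Big\}\,d\theta .$$

Conditionally on its pair, the spot rate thus has mean $\alpha$.

In the *switching model*, $r_0$ is drawn from $\pi$, and the rate jumps from $x$ to $x^*$ with intensity $\mu(x)/(x^*-x)$. The drift is $\mu$, and (2.4) gives detailed balance, so the model belongs to $\mathcal M$. We mark its prices with a bar.

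Let $\xi_1<\xi_2$ be the roots of $\xi^2-(\beta+s)\xi-v=0$, and define

$$(2.5)\qquad b(T;v,s)\equiv e^{-\alpha T}\,\frac{\xi_2e^{-\xi_1T}-\xi_1e^{-\xi_2T}}{\xi_2-\xi_1}.$$

For a given pair take $v=(x-\alpha)(\alpha-x^*)$ and $s=x+x^*-2\alpha$. The two-state pricing equation has decay rates $\alpha+\xi_1$ and $\alpha+\xi_2$, and the average bond price starts at 1 with slope $-\alpha$. Hence

$$(2.6)\qquad \bar B(T)=\int b\big(T;\,(x-\alpha)(\alpha-x^*),\;x+x^*-2\alpha\big)\,\pi(x)\,dx,$$

$$(2.7)\qquad \bar C(q)=\int\frac{q+\beta+x+x^*-\alpha}{(q+x)(q+x^*)+\beta(q+\alpha)}\,\pi(x)\,dx .$$

In particular $\bar C(0)\le 1/\alpha+m_2/(\beta\alpha^2)<\infty$.

## 3. THE HIGHEST PRICES

### 3.1. Discount Bonds and Floors

THEOREM 1: *Under Assumptions A1–A4, let $f$ and $h$ be continuous, nonnegative, nonincreasing, convex functions on $[0,\infty)$. For every $T\ge0$, the switching model maximizes*

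$$E\Big[h(r_0)\,e^{-\int_0^Tr_t\,dt}\,f(r_T)\Big]$$

*over $\mathcal M$. In particular, $B(T)\le\bar B(T)$ at every maturity.*

The choice $h=1$, $f(x)=\max(K-x,0)$ covers a floor struck at $K$. The weight $h$ allows the average to emphasize low initial rates.

The intuition is that the discount factor is convex, so prices rise when differences in volatility across paths persist. Mean reversion fixes how quickly the level of the rate is forgotten. It does not fix how quickly the amplitude of its swings is forgotten, and the switching model never forgets it.

The difficulty is that in a general model the price depends on the unobserved state in an unknown way. In the switching model, the prices at the two members of a pair define a line. We extend these lines to an ordered family of convex curves, and label each state of the general model by the curve on which its price lies. Reversibility then yields a bound that involves only the spot rate and the labels, and this bound is largest at the labels of the switching model. The scheme is in the spirit of comparison by symmetrization (Talenti (1976)), although no geometry is assumed on the state space.

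### 3.2. Ergodic Models with Continuous Paths

The switching model has jumps and is not ergodic. Ruling out both features does not improve the bound on bond prices.

THEOREM 2: *Under Assumption A1, there are ergodic models in $\mathcal M$, each with a continuous spot rate and finitely many unobserved volatility regimes, whose bond prices converge to $\bar B(T)$ for every $T$.*

## 4. THE LOWEST PRICES

### 4.1. Perpetuities and the Long Yield

For $q>0$, let $F_q(X_0)$ be the price of the perpetuity given the initial state, so that $C(q)=E[F_q]$. Let $f_q(r_0)$ be the price that density-matching assigns to it.

THEOREM 3: *Under Assumptions A1–A4:*

(i) *For every $q>0$,*

$$(4.1)\qquad E\big[(q+r_0)\{F_q(X_0)-f_q(r_0)\}^2\big]\;\le\;C(q)-C_0(q)\;\le\;\bar C(q)-C_0(q).$$

(ii) *If $C(q)=C_0(q)$ for one $q>0$, then $\{r_t\}$ has the law of the diffusion (1.1).*

(iii) *The long yield satisfies $\bar Y\le Y\le Y_0$.*

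(iv) *Let $c(T)=\int e^{-qT}\omega(dq)$, with $\omega$ a finite measure on $[0,\infty)$. As the model ranges over $\mathcal M$, the price $\int cB\,dT$ takes exactly the values in $\big[\int cB_0\,dT,\ \int c\bar B\,dT\big]$.*

The coupon streams in (iv) are the bounded completely monotone ones. They include consols and pools of loans with constant prepayment rates. Part (i) goes beyond average prices, since it bounds the state-by-state error of density-matching in mean square.

When $D=(0,\infty)$, the decay rate $\alpha+\xi_1$ of the outermost pairs tends to zero, so $\bar Y=0$. The lower end in (iii) is then the lowest possible rate, as in Weitzman (1998), despite mean reversion.

### 4.2. Discount Bonds

Theorem 1 might suggest that $B(T)\ge B_0(T)$ at every maturity. This is false, but a cruder bound does hold.

PROPOSITION 1: (i) *There are a smooth density on $(0,\infty)$ satisfying Assumption A1, a model in $\mathcal M$ with a continuous spot rate, and a maturity $T$ such that $B(T)<B_0(T)$.*

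(ii) *Under Assumptions A1–A4, if $\pi$ has a finite third moment, then $B(T)\ge b(T;m_2,m_3/m_2)$ for all $T$.*

Table I illustrates the resulting band. The mean and standard deviation are rounded from the Eurodollar sample of Aït-Sahalia (1996). The uniform shape and the value of $\beta$ are illustrative. In this example, all models in $\mathcal M$ agree on the yield implied by the average 30-year price to within a quarter of a basis point.

TABLE I
BOUNDS ON AVERAGE DISCOUNT BOND PRICES

| Maturity (years) | Constant rate $\alpha$ | Proposition 1(ii) | Theorem 1 |
|---|---|---|---|
| 10 | 43.171 | 43.726 | 43.729 |
| 30 | 8.046 | 8.387 | 8.393 |

*Note:* Face value 100. The density is uniform with mean 0.084 and standard deviation 0.036, and $\beta=0.9$.

## 5. THE ROLE OF THE ASSUMPTIONS

### 5.1. Time-Reversibility

Reversibility makes the increments of the spot rate symmetric. Instantaneous skewness of either sign breaks one of the bounds.

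PROPOSITION 2: *Suppose that Assumptions A1–A2 and equation (2.2) hold, that $\pi$ has five finite moments, and that $\gamma\equiv\lim_{t\downarrow0}t^{-1}E[(r_t-r_0)^3]$ exists and is finite. Then, as $T\downarrow0$,*

$$B(T)=B_0(T)+\gamma T^4/72+o(T^4),\qquad \bar B(T)=B_0(T)+o(T^4).$$

*If $\gamma>0$, then $B(T)>\bar B(T)$ for small $T$. If $\gamma<0$, then $C(q)<C_0(q)$ for large $q$.*

Both cases occur with $\pi(x)=e^{-x}$ and $\beta=1$. A rate that follows $dr=-r\,dt$ between unit exponential jumps of unit intensity has $\gamma=6$. A rate that rises at unit speed and is reset to zero with unit intensity has $\gamma=-6$.

### 5.2. The Market Price of Risk

Suppose now that $X$ is a multivariate diffusion, and let $\Sigma(X)$ be the instantaneous variance of the spot rate. Let only the innovation to the spot rate be priced, so that its risk-neutral drift is $\mu(r)-\kappa(r)\Sigma(X)$. The corresponding specification in (1.1) has market price of risk $\lambda(r)=\kappa(r)\sigma(r)$, which includes the case of constant $\lambda$. Let $w(x)$ be proportional to $\exp\{-2\int_\alpha^x\kappa\}$, with $\int w\pi\,dx=1$.

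PROPOSITION 3: *Under Assumptions A1–A5, the first inequality in (4.1) and the bound $Y\le Y_0$ hold for risk-neutral prices, provided that all averages over the initial state are weighted by $w(r_0)$.*

We do not claim the upper bound on prices in this setting.

## 6. CONCLUSIONS

Among time-reversible Markov models with a given density and exponential autocorrelations, and without a risk premium, the switching model gives the highest average price of every discount bond and floor. Density-matching gives the lowest average price of every completely monotone coupon stream. Both models are built from the same two inputs, so the gap between them can be reported along with any density-matched perpetuity price. The sharp lower bound for a single discount bond, and the sharp upper bound in the presence of a risk premium, are left open.

## APPENDIX 1: REGULARITY CONDITIONS

ASSUMPTION A1: *The density $\pi$ is positive and continuous on $D=(\underline r,\bar r)$, $0\le\underline r<\bar r\le\infty$, vanishes elsewhere, and has finite variance. The integral of $1/g$ diverges at both ends of $D$.*

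The last condition says that the scale function of (1.1) is unbounded at both ends. It is automatic when $D=(0,\infty)$ and $\pi$ is bounded near zero. Under A1, equation (1.1) has a weak solution that is unique in law and never leaves $D$ (Karatzas and Shreve (1991, Section 5.5)). Started from $\pi$, it is stationary and reversible.

ASSUMPTION A2: *$X$ is a stationary, jointly measurable Markov process on a standard Borel space. Its transition operators $P_t$ form a strongly continuous semigroup on $L^2$ of its stationary law. The process $r_t=r(X_t)\ge0$ is right-continuous with left limits and has marginal density $\pi$.*

ASSUMPTION A3: *For every $t$, $(X_0,X_t)$ and $(X_t,X_0)$ have the same law.*

ASSUMPTION A4: *Condition (2.1) holds for some $\Delta>0$.*

Since $\int g\,dx=m_2$, we have $\int\sigma^2\pi\,dx<\infty$. The stochastic integral in (1.1) is therefore a martingale, and (1.1) belongs to $\mathcal M$.

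ASSUMPTION A5: *$X$ is a diffusion on an open subset of $\mathbb R^d$ with generator $\rho^{-1}\operatorname{div}(\rho A\nabla\cdot)$ and stationary density $\rho$. The functions $\rho$, $A$, and $r$ are smooth, and $r$ takes values in $D$. The function $\kappa$ is continuous on $D$, $w\pi$ is a density with finite variance, and the integral of $1/(wg)$ diverges at both ends of $D$. The risk-neutral diffusion, started from the density $w(r)\rho$, is stationary and reversible.*

Here $\Sigma=2\nabla r'A\nabla r$. The risk-neutral generator is obtained by subtracting $2\kappa(r)\nabla r'A\nabla$, which amounts to replacing $\rho$ by $w(r)\rho$. The last part of A5 thus serves to exclude explosion.

## APPENDIX 2: THE PRICING OPERATOR

Under A2–A3, the generator $L$ of $P_t$ is self-adjoint. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$, and set

$$\mathcal E_t(K,M)\equiv\frac1{2t}E\big[\{K(X_t)-K(X_0)\}\{M(X_t)-M(X_0)\}\big]=\frac1t\langle K,M-P_tM\rangle .$$

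If $K\in L^2$ and $M$ is in the domain of $L$, this tends to $-\langle K,LM\rangle$ as $t\downarrow0$. By the spectral theorem, $\mathcal E_t(K,K)$ increases to a limit $\mathcal E(K)\le\infty$, the closed quadratic form of $-L$.

For $q>0$ and a bounded function $h$ of the state, let

$$R_qh\equiv E\Big[\int_0^\infty e^{-qt-\int_0^tr_s\,ds}\,h(X_t)\,dt\,\Big|\,X_0\Big].$$

The identity $1-e^{-\int_0^tr}=\int_0^tr_se^{-\int_s^tr}ds$ and the Markov property show that $F=R_qh$ satisfies $F=(q-L)^{-1}(h-rF)$. Since $r\in L^2$, the bounded function $F$ lies in the domain of $L$, and

$$(\mathrm A.1)\qquad (q+r)F-LF=h .$$

Consequently $R_q=(q+H)^{-1}$, where $H$ is the self-adjoint operator of the form $\mathcal E(K)+E[rK^2]$. By uniqueness of Laplace transforms, the expectation in Theorem 1 equals $\langle h(r),e^{-TH}f(r)\rangle$.

For bounded $K$ with $\mathcal E(K)<\infty$, completing the square in (A.1) gives

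$$(\mathrm A.2)\qquad \langle h,F\rangle=\big\{2\langle h,K\rangle-E[(q+r)K^2]-\mathcal E(K)\big\}+E[(q+r)(F-K)^2]+\mathcal E(F-K).$$

Finally, $B(T)=\int e^{-Tu}\nu(du)$, where $\nu$ is the spectral measure of the constant 1. So $Y$ exists and is the bottom of the support of $\nu$. The operator $e^{-TH}$ preserves positivity, so $\langle K,e^{-TH}K\rangle\le B(T)$ whenever $|K|\le1$. The spectral measure of every bounded $K$ is therefore carried by $[Y,\infty)$. Bounded functions are dense, and hence

$$(\mathrm A.3)\qquad \|R_q\|=1/(q+Y).$$

## APPENDIX 3: PROOFS

**PROOF OF LEMMA 1:** Let $z=r-\alpha$. By self-adjointness and (2.1),

$$\|P_\Delta z-e^{-\beta\Delta}z\|^2=\langle z,P_{2\Delta}z\rangle-2e^{-\beta\Delta}\langle z,P_\Delta z\rangle+e^{-2\beta\Delta}m_2=0.$$

The spectral theorem gives $Lz=-\beta z$, which is (2.2). It follows that $E[(r_t-r_0)1\{r_0\le x\}]=(1-e^{-\beta t})g(x)$. The event $\{r_0\le x,\ r_t\le x\}$ contributes zero by reversibility, which leaves (2.3).

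We record a consequence. Let $\varphi$ be bounded and locally Lipschitz on $D$, with $\int g\varphi'^2dx<\infty$. Put

$$\Lambda(x,y)\equiv(y-x)\int_x^y\varphi'(u)^2\,du-\{\varphi(y)-\varphi(x)\}^2 .$$

This is symmetric, and nonnegative by the Cauchy–Schwarz inequality. Integrating (2.3) against $\varphi'^2$ gives

$$(\mathrm A.4)\qquad \mathcal E_t(\varphi(r),\varphi(r))+\frac{E[\Lambda(r_0,r_t)]}{2t}=\frac{1-e^{-\beta t}}t\int g\varphi'^2dx,\qquad\text{so that}\qquad \mathcal E(\varphi(r))\le\beta\int g\varphi'^2dx .$$

**PROOF OF THEOREM 1:** By scaling and uniform approximation we may take $f$ and $h$ continuously differentiable, with values in $[0,1]$. Fix $\delta>0$ and $N\ge1$, and let $u_n\equiv(1+\delta H)^{-n}f(r)$. By Appendix 2, $0\le u_n\le1$ and

$$(\mathrm A.5)\qquad u_{n-1}-(1+\delta r)u_n+\delta Lu_n=0 .$$

We show that the switching model maximizes $E[h(r)u_N]$. The theorem follows on taking $\delta=T/N$ and letting $N\to\infty$.

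For a sequence $U=(U_n)$ of convex functions on $D$, define the residual

$$\mathcal R_n[U]\equiv U_{n-1}-(1+\delta x)U_n+\delta\mu U_n',$$

where a prime denotes the right derivative in $x$.

*Step 1: Lines.* Fix $\theta\in[0,1)$, and let $v$ and $s$ be the parameters of that pair. Put

$$Q_\theta(x)\equiv(x-x_-)(x-x_+)=(x-\alpha)^2-s(x-\alpha)-v .$$

Define affine functions $\ell^\theta_n(x)=A_n-S_n(x-\alpha)$ as follows. The line $\ell_0^\theta$ agrees with $f$ at $x_\pm$, or is tangent to $f$ at $\alpha$ if $\theta=0$. For $n\ge1$,

$$(1+\delta\alpha)A_n-\delta vS_n=A_{n-1},\qquad \{1+\delta(\alpha+\beta+s)\}S_n-\delta A_n=S_{n-1}.$$

This system has determinant $(1+\delta x_-)(1+\delta x_+)+\delta\beta(1+\delta\alpha)>0$, and its inverse has nonnegative entries. So $A_n$ and $S_n$ are nonnegative and continuous in $\theta$. Comparing coefficients shows that

$$(\mathrm A.6)\qquad \mathcal R_n[\ell^\theta]=\delta S_nQ_\theta .$$

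At $x_\pm$ this is equation (A.5) for the switching model. Hence $\ell^\theta_n(x_\pm)=\bar u_n(x_\pm)\in[0,1]$.

We claim that

$$(\mathrm A.7)\qquad \ell_n^\eta\le\ell_n^\theta\quad\text{on }I_\theta\quad\text{whenever }0\le\eta<\theta<1 .$$

For $n=0$ this follows from the convexity of $f$. Suppose that it holds for $n-1$, and put $d_n=\ell_n^\eta-\ell_n^\theta$. At both endpoints of $I_\theta$ we have $Q_\eta\ge0=Q_\theta$, so (A.6) gives $(1+\delta x)d_n-\delta\mu d_n'\le d_{n-1}\le0$ there. At the endpoint where $d_n$ is largest, $\mu d_n'\le0$. Hence $d_n\le0$ on $I_\theta$, which proves the claim.

Letting $\theta\uparrow1$ in (A.7) shows that all the lines are at most 1 on $D$. Their slopes therefore lie in $[-1/(\alpha-\underline r),0]$.

*Step 2: Convex curves.* For $0\le\theta<1$ define, on $D$,

$$U_n^\theta\equiv\max\Big\{0,\ \max_{0\le\eta\le\theta}\ell_n^\eta\Big\}.$$

By (A.7), $U_n^\theta=\ell_n^\theta$ on $I_\theta$. The increasing limit $U_n^1$ is therefore affine on $D$. Set $U_n^{-1}\equiv0$ and $U_n^2\equiv1$, where superscripts are always indices, and interpolate linearly in $\theta$ on $[-1,0]$ and on $[1,2]$. Then $U_n^\theta(x)$ is convex in $x$, has uniformly bounded slopes, and is continuous and nondecreasing in $\theta\in[-1,2]$. Moreover,

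$$(\mathrm A.8)\qquad \mathcal R_n[U^\theta](x)\ge0\ \text{ if }\theta<\theta(x),\qquad \mathcal R_n[U^\theta](x)\le0\ \text{ if }\theta>\theta(x).$$

To see this, suppose first that $0\le\theta\le\theta(x)$. The right derivative of a maximum over a compact family of lines is the slope of some line that attains the maximum. If that line is zero, the residual is $U^\theta_{n-1}(x)\ge0$. If it is $\ell_n^\eta$, the residual is at least $\mathcal R_n[\ell^\eta](x)$, which is nonnegative because $Q_\eta(x)\ge0$.

If $\theta(x)<\theta<1$, then $U^\theta=\ell^\theta$ near $x$ and $Q_\theta(x)<0$, so (A.6) applies. The case $\theta=1$ follows by taking limits. The residual is $0$ at $\theta=-1$ and $-\delta x$ at $\theta=2$, and linearity covers the remaining values.

Apply the same construction to $h$, and number the resulting functions backwards as $V^\theta_{N+1},V_N^\theta,\dots,V_1^\theta$. The residuals

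$$\widetilde{\mathcal R}_n[V^\theta]\equiv V^\theta_{n+1}-(1+\delta x)V^\theta_n+\delta\mu (V_n^\theta)',\qquad 1\le n\le N,$$

then have the signs in (A.8). Also $U_0^{\theta(x)}(x)=f(x)$ and $V_{N+1}^{\theta(x)}(x)=h(x)$.

*Step 3: A two-point inequality.* Define the bounded Borel function

$$k_n(x,\theta)\equiv-\int_\theta^2\big\{(U_n^\zeta)'(x)\,dV_n^\zeta(x)+(V_n^\zeta)'(x)\,dU_n^\zeta(x)\big\}.$$

These are Stieltjes integrals in $\zeta$, with continuous nondecreasing integrators. Drop the subscript $n$. We claim that for all $x,y\in D$ and $\theta,\eta\in[-1,2]$,

$$(\mathrm A.9)\qquad \{U^\eta(y)-U^\theta(x)\}\{V^\eta(y)-V^\theta(x)\}\ \ge\ (y-x)\{k(y,\eta)-k(x,\theta)\},$$

with equality if $\theta=\eta\in[0,1)$ and $x,y\in I_\theta$.

Let $\Gamma(\theta,\eta)$ be the left side minus the right side. By symmetry we may assume $\theta\le\eta$. Follow $\Gamma(\zeta,\hat\zeta)$, where $\hat\zeta=\max(\zeta,\eta)$, as $\zeta$ increases from $\theta$ to 2. The first argument contributes the differential

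$$-\big[V^{\hat\zeta}(y)-V^\zeta(x)-(y-x)(V^\zeta)'(x)\big]dU^\zeta(x)-\big[U^{\hat\zeta}(y)-U^\zeta(x)-(y-x)(U^\zeta)'(x)\big]dV^\zeta(x).$$

Both brackets are nonnegative, by convexity in $x$ and monotonicity in the index. The second argument moves only when $\hat\zeta=\zeta$, and it then contributes the same expression with $x$ and $y$ exchanged. So $\Gamma$ is nonincreasing along the path. Since $\Gamma(2,2)=0$, (A.9) follows.

In the stated case of equality, $U^\zeta$ and $V^\zeta$ are affine on a neighborhood of $I_\theta$ for every $\zeta>\theta$, so all the brackets vanish.

*Step 4: Labeling the states.* For $1\le n\le N$, let $\Theta_n$ be the smallest $\theta$ with $U_n^\theta(r)=u_n$. It exists because $0\le u_n\le1$, and it is a measurable function of the state. Put $p_n\equiv V_n^{\Theta_n}(r)$ and $K_n\equiv k_n(r,\Theta_n)$.

Applying (A.9) to the states $X_0$ and $X_t$ gives $\mathcal E_t(p_n,u_n)\ge\mathcal E_t(K_n,r)$. Both $u_n$ and $r$ are in the domain of $L$, and $Lr=\mu(r)$. Letting $t\downarrow0$, we obtain $E[p_nLu_n]\le E[\mu(r)K_n]$. By (A.5),

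$$0\le E\big[p_nu_{n-1}-(1+\delta r)p_nu_n+\delta\mu(r)K_n\big].$$

Sum over $n$ and add $E[h(r)u_N]$ to both sides:

$$(\mathrm A.10)\qquad E[h(r)u_N]\le E[Z(r;\Theta_1,\dots,\Theta_N)].$$

Here, with $\theta_0=\theta_{N+1}=\theta(x)$ and all functions evaluated at $x$,

$$Z(x;\theta_1,\dots,\theta_N)\equiv\sum_{n=0}^NU_n^{\theta_n}V_{n+1}^{\theta_{n+1}}-\sum_{n=1}^N\big\{(1+\delta x)U_n^{\theta_n}V_n^{\theta_n}-\delta\mu\,k_n(x,\theta_n)\big\}.$$

*Step 5: Maximizing over the labels.* Fix $x$ and write $\tau=\theta(x)$. For continuous nondecreasing functions $U$ and $V$ of the index, Young's inequality reads

$$U^\theta V^\eta-U^\tau V^\tau\le\int_\tau^\theta V\,dU+\int_\tau^\eta U\,dV .$$

Indeed, the right side exceeds the left by $\int_\theta^\eta(U^\zeta-U^\theta)\,dV^\zeta\ge0$. Apply this inequality to each term of the first sum in $Z$, and the product rule to the second sum. Collecting the integrals that end at $\theta_n$ gives

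$$Z(x;\theta_1,\dots,\theta_N)-Z(x;\tau,\dots,\tau)\le\sum_{n=1}^N\int_\tau^{\theta_n}\big\{\widetilde{\mathcal R}_n[V^\zeta]\,dU_n^\zeta+\mathcal R_n[U^\zeta]\,dV_n^\zeta\big\}.$$

By (A.8), each oriented integral is nonpositive, on whichever side of $\tau$ the label $\theta_n$ lies. Hence, in every model,

$$E[h(r)u_N]\le\int Z\big(x;\theta(x),\dots,\theta(x)\big)\pi(x)\,dx .$$

In the switching model, Step 4 can be run with the labels $\Theta_n=\theta(r)$. There $r_0$ and $r_t$ belong to the same pair, so (A.9) holds with equality, and so does (A.10). The switching model therefore attains the last bound. *Q.E.D.*

**PROOF OF THEOREM 2:** Let $\chi_0,\dots,\chi_J$ be continuous, strictly positive functions on $[0,1]$ that sum to 1. Let $\pi_j$ be the density proportional to $\chi_j(\theta(x))\pi(x)$. By (2.4) it has mean $\alpha$. Before normalization, its function $g$ is $g(\alpha)\int_{\theta(x)}^1\chi_j$, which lies between two positive multiples of $g(x)$. So $\pi_j$ satisfies A1.

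In regime $j$, let the spot rate follow the density-matching diffusion of $\pi_j$. At the events of a Poisson process with intensity $\varepsilon>0$, redraw the regime with probabilities $\chi_j(\theta(r))$. Start the process from the law $\chi_j(\theta(x))\pi(x)\,dx$.

Redrawing adds $\varepsilon(\Pi-1)$ to the generator, where $\Pi$ is conditional expectation given $r$. This term is self-adjoint and annihilates $r$, so the model is in $\mathcal M$. A function with $\mathcal E(K)=0$ is constant within each regime and depends only on $r$. It is therefore constant, and the model is ergodic.

Fix $q>0$, and define

$$\Psi_\theta(K)\equiv g(\alpha)\Big\{\sum_\pm\frac{2K(x_\pm)-(q+x_\pm)K(x_\pm)^2}{|x_\pm-\alpha|}-\beta\int_{I_\theta}K'^2dx\Big\}.$$

Let $K_0,\dots,K_J$ be Lipschitz functions with values in $[0,1/q]$. Use $K_j(r)$ in regime $j$ as the trial function in (A.2), with $h=1$. Applying (A.4) within each regime, and then (2.4), we get

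$$(\mathrm A.11)\qquad C(q)\ge\sum_j\int_0^1\chi_j(\theta)\Psi_\theta(K_j)\,d\theta-\varepsilon/q^2 .$$

Let $K^\theta$ equal $\bar F_q$ at $x_\pm(\theta)$, be affine on $I_\theta$, and be constant on each side of $I_\theta$. By (A.1) for the two-state chain, $\Psi_\theta(K^\theta)=g(\alpha)\sum_\pm\bar F_q(x_\pm)/|x_\pm-\alpha|$. This is nonnegative and integrates to $\bar C(q)$. Also, $\Psi_\theta(K^\eta)$ is jointly continuous on $(0,1)^2$.

Choose a compact subinterval of $(0,1)$ that carries nearly all of this integral. Take a continuous partition of unity in which $\chi_0$ vanishes on the subinterval and each other $\chi_j$ is supported near a point $\theta_j$ of it. Set $K_0=0$ and $K_j=K^{\theta_j}$. The sum in (A.11) can then be made arbitrarily close to $\bar C(q)$. Each $\Psi_\theta(K_j)$ is integrable in $\theta$, so mixing the partition with a small constant makes it strictly positive at an arbitrarily small cost.

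We thus obtain models with $C(q)\to\bar C(q)$. Each $\bar B-B$ is nonnegative by Theorem 1, and these differences are uniformly Lipschitz because $|B'|\le\alpha$. Hence they tend to zero pointwise. *Q.E.D.*

**PROOF OF THEOREM 3:** Write $G=\beta g$, so that $G'=\mu\pi$. Let $h$ be bounded and continuous on $D$, and let $\varphi=R_q^0h$ be computed under (1.1). By the classical theory of scalar diffusions (Itô and McKean (1965, Chapter 4)), $\varphi$ is a bounded, twice continuously differentiable solution of

$$(\mathrm A.12)\qquad (G\varphi')'=\pi\{(q+x)\varphi-h\}.$$

The right side is integrable, so $G\varphi'$ has finite limits at both ends of $D$. These limits are zero, because $\varphi$ is bounded and the integral of $1/G$ diverges. Integration by parts gives $\int G\varphi'^2dx=\int\{h\varphi-(q+x)\varphi^2\}\pi\,dx$.

Now take $K=\varphi(r)$ in (A.2). With $F=R_q[h(r)]$, we get

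$$(\mathrm A.13)\qquad \langle h(r),F\rangle-\int h\varphi\,\pi\,dx\ \ge\ \Big\{\int G\varphi'^2dx-\mathcal E(\varphi(r))\Big\}+E[(q+r)\{F-\varphi(r)\}^2].$$

The term in large braces is nonnegative by (A.4).

The case $h=1$ and Theorem 1 give (i). Letting $h$ vary gives $\|R_q\|\ge\|R_q^0\|$, so (iii) follows from (A.3) and Theorem 1. The bounds in (iv) follow by integrating (i) against $\omega$, with monotone convergence at $q=0$. Every intermediate value is attained by choosing at random, at date zero, between (1.1) and the switching model.

For (ii), we first show that $\varphi=f_q$ satisfies

$$(\mathrm A.14)\qquad \varphi''>0,\qquad -\frac1{q(q+\beta)}\le\varphi'<0 .$$

Convexity results of this type are known (Ekström and Tysk (2008)). We include a proof because we need strictness under A1 alone.

Put $J=G\varphi'$ and $n=(q+x)\varphi-1$, so that $J'=\pi n$. If $J\ge0$ somewhere, then $J$ has a nonnegative interior maximum. At that point $n=0$ and $n'=\varphi+(q+x)\varphi'>0$, so $J$ increases to its right. This is a contradiction, and so $\varphi'<0$.

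Next put $M=\tfrac12G\sigma^2\varphi''=Gn-\mu J$. Then $M'=Gm$, where $m=\varphi+(q+\beta+x)\varphi'$. The function $M$ tends to zero at both ends of $D$. At an infinite end this holds because $xG$ and $x|J|$ are $O(\int_x^\infty y^2\pi\,dy)$.

If $M\le0$ somewhere, then $M$ has a nonpositive interior minimum. At that point $m=0$ and $m'=2\varphi'+(q+\beta+x)\varphi''<0$, so $M$ decreases to its right. This is again a contradiction, and so $M>0$. In particular $m>0$ at points arbitrarily close to $\underline r$, and at those points $|\varphi'|<1/\{q(q+\beta)\}$. Convexity completes the proof of (A.14).

Suppose now that $C(q)=C_0(q)$. Both terms on the right of (A.13) vanish. So $F_q=\varphi(r)$ almost surely, and (A.4) gives $E[\Lambda(r_0,r_t)]=o(t)$. By (A.14), $\Lambda$ extends continuously to the closure of $D\times D$ and is positive off the diagonal.

The sum $\sum_{i\le k}\Lambda(r_{(i-1)/k},r_{i/k})$ has expectation tending to zero as $k\to\infty$. Its lower limit is positive on any path with a jump in $(0,1]$. By Fatou's lemma and stationarity, the spot rate is continuous.

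By (2.2) and (A.1), the processes

$$r_t-\int_0^t\mu(r_s)\,ds\qquad\text{and}\qquad \varphi(r_t)-\int_0^t\{(q+r_s)\varphi(r_s)-1\}\,ds$$

are martingales. Itô's formula and (A.12) then give $\varphi''(r_t)\{d\langle r\rangle_t-\sigma^2(r_t)\,dt\}=0$ until the rate leaves $D$. Since $\varphi''>0$, the rate is a weak solution of (1.1) until that time. By A1 it never leaves $D$, and its law is unique. *Q.E.D.*

**PROOF OF PROPOSITION 1:** (i) Take $\beta=1$. We first work with a law that has masses $\pi_i$ at finitely many points $0<x_1<x_2<\cdots$. Its density-matching model is the birth-and-death chain whose stationary frequency of jumps from $x_i$ to $x_{i+1}$ is $g(x_i)/(x_{i+1}-x_i)$, where $g(x_i)=\sum_{j\le i}(\alpha-x_j)\pi_j$.

Let $\pi_p$ put masses $(p,1-2p,p)$ on $(4,5,6)$. Let $\pi_{p,\varepsilon}$ be $(1-5\varepsilon)\pi_p$ plus a mass $\varepsilon$ at 1 and a mass $4\varepsilon$ at 6. All these laws have mean 5. The chain for $\pi_{p,\varepsilon}$ jumps from 1 to 4 with intensity $4/3$, and back with intensity $O(\varepsilon)$. Up to $O(\varepsilon)$, it jumps from 4 and from 6 to 5 with intensity 1, and from 5 to each neighbor with intensity $a=p/(1-2p)$.

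As $\varepsilon\to0$, the matrix $H$ tends to a block triangular matrix. One block is the number $7/3$. The other is the matrix $H_p$ of the chain for $\pi_p$, whose eigenvalues are at least 4. So the lowest eigenvalue of $H$ is simple and equals $7/3+O(\varepsilon)$.

Normalize its right eigenvector $\phi$ by $\phi(1)=1$. Then $\phi$ tends to the indicator of state 1. By reversibility, $\pi_{p,\varepsilon}\phi/\varepsilon$ is the left eigenvector with first entry 1. Solving the limiting left eigenvector equation shows that its entries sum in the limit to $1+\frac43\psi(4)$, where $\psi=(H_p-7/3)^{-1}1$. The spectral weight $\langle1,\phi\rangle^2/\langle\phi,\phi\rangle$ is therefore asymptotic to $\varepsilon A(p)$, with $A(p)\equiv\{1+\frac43\psi(4)\}^2$.

The three linear equations for $\psi$ give

$$\psi(4)=\tfrac38\{1+\psi(5)\},\qquad \psi(5)=\frac{168+99a}{448+237a}.$$

So $A$ is strictly increasing in $p$. At $T=\varepsilon^{-1/2}$ the other eigenvalues contribute negligibly, and the bond price is asymptotic to $\varepsilon A(p)e^{-7T/3}$.

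Now run, with probability one half each, the chains for $\pi_{1/8,2\varepsilon}$ and $\pi_{3/8}$. At this maturity the price is asymptotic to $\varepsilon A(1/8)e^{-7T/3}$. The pooled marginal is $\pi_{p,\varepsilon}$ with $p=1/4+O(\varepsilon)$, so its density-matched price is asymptotic to $\varepsilon A(1/4)e^{-7T/3}$. This is strictly larger for small $\varepsilon$. Fix such an $\varepsilon$.

It remains to smooth the example. Multiply the rate by an independent gamma variable with mean 1 and shape $k\ge2$. This operation commutes with pooling, preserves the mean, and produces smooth densities that satisfy A1.

For a smoothed law, and also for a discrete law with its chain, $C_0(q)$ is the maximum over bounded Lipschitz $K$ of

$$\int\{2K-(q+x)K^2\}\,d\pi-\int gK'^2dx .$$

In the smooth case this follows from (A.2), (A.4), and (A.12). In the discrete case it follows from (A.2) by linear interpolation. By (A.14), the maximizers are bounded and Lipschitz uniformly in $k$.

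As $k\to\infty$, the functions $g$ converge almost everywhere. They also converge in $L^1$, because their integrals are the variances. The functional therefore converges uniformly on any class of uniformly bounded and Lipschitz functions, and $C_0(q)$ converges for every $q>0$. Bond prices are uniformly Lipschitz in $T$, so they converge pointwise. The strict inequality thus survives for large $k$.

(ii) Since $H1=r$, the spectral measure $\nu$ has mean $\alpha$ and variance $m_2$. Its third central moment is $\mathcal E(r)+m_3=\beta m_2+m_3$. These are also the first three moments of the two-point measure whose Laplace transform is $b(T;m_2,m_3/m_2)$.

We conclude by the classical Gauss quadrature argument. The cubic that interpolates $u\mapsto e^{-Tu}$ and its derivative at the two points lies below that function, whose fourth derivative is nonnegative. Integrating this cubic against $\nu$ gives the bound. *Q.E.D.*

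**PROOF OF PROPOSITION 2:** Let $I=\int_0^Tr_t\,dt$ and $z_t=r_t-\alpha$. Expand $e^{-I}$ to fourth order. The remainder has expectation $O(T^5)$. By (2.2), $E[I]$ and $E[I^2]$ depend only on $\pi$ and $\beta$. By right-continuity and uniform integrability, $E[I^4]=T^4E[r^4]+o(T^4)$.

For the third moment, stationarity and (2.2) give, for $s<t<u$,

$$E[z_sz_tz_u]=e^{-\beta(u-t)}E[z_sz_t^2],\qquad E[z_sz_t^2]=m_3e^{-\beta(t-s)}-\tfrac13E[(r_t-r_s)^3].$$

The last expectation vanishes in any reversible model. So $E[I^3]$ differs from its value under (1.1) by

$$-2\int_{0<s<t<u<T}e^{-\beta(u-t)}E[(r_t-r_s)^3]\,ds\,dt\,du=-\gamma T^4/12+o(T^4).$$

Multiplying by $-1/6$ gives the expansion of $B$. The switching model has $\gamma=0$, which gives that of $\bar B$. Finally, $C(q)-C_0(q)=\gamma/(3q^5)+o(q^{-5})$ as $q\to\infty$. *Q.E.D.*

**PROOF OF PROPOSITION 3:** We first show that $E[\Sigma\mid r]=\sigma^2(r)$. The martingale part of the spot rate is square integrable, and Itô's formula for $(r_t-\alpha)^2$ gives $E[\Sigma]=2\beta m_2=2\int G\,dx$. For smooth $\psi$ with compact support in $D$, stationarity gives $E[\mu\psi'+\frac12\Sigma\psi'']=0$.

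The measure $\frac12E[\Sigma;\,r\in dx]$ therefore has density $G$ plus an affine function. This density is nonnegative and $G$ vanishes at both ends of $D$, so the affine function is nonnegative. Its integral is zero, so it vanishes.

Now work under the stationary risk-neutral law, marked with a tilde. We use the forward-backward decomposition of Lyons and Zheng (1988). For twice continuously differentiable $\varphi$, Itô's formula gives $\varphi(r_t)-\varphi(r_0)=\int_0^tc(X_s)\,ds+M_t$, for some function $c$ and local martingale $M$. The reversed path has the same law, so $\varphi(r_0)-\varphi(r_t)$ equals the same integral plus a variable distributed as $M_t$. Subtracting the two identities gives

$$\widetilde E[\{\varphi(r_t)-\varphi(r_0)\}^2]\le\widetilde E[M_t^2]\le t\,E[w(r)\varphi'(r)^2\Sigma]=2t\int wG\varphi'^2dx .$$

This is the inequality in (A.4) with $G$ replaced by $wG$.

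The risk-neutral version of (1.1) has generator $(w\pi)^{-1}(wG\varphi')'$. The derivation of (A.13) therefore applies with $(\pi,G)$ replaced by $(w\pi,wG)$. Both claims follow as in Theorem 3. *Q.E.D.*
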